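\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ol}{\overline}
\newcommand{\Rh}{\widehat{\mathbf{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Counting Proof of Throughput Optimality and Service Regularity for the RSG Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Streaming applications need a wireless scheduler that keeps the queues stable and serves each link at regular intervals. Li, Li and Eryilmaz showed that their Regular Service Guarantee (RSG) Algorithm meets both needs. It is a maximum-weight rule that adds a time-since-last-service (TSLS) counter to each queue-length. Their analysis uses three Lyapunov functions, and its delicate step is a moment bound that has to cope with the unbounded drops of the counters.

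We give a short, self-contained proof in the same setting: general interference, per-link traffic, bounded i.i.d.\ arrivals and channels, and arrival rates in the interior of the capacity region. It consists of the classical maximum-weight argument and two counting facts. First, the counter values erased by the services of a link add up to at most its initial counter plus its number of idle slots. This gives throughput optimality, with a slightly better constant, and the original service regularity bound, with no prior moment estimate. Second, within $K$ consecutive slots, only the first service of a link can erase a value of $K$ or more. This gives exponential tails for queues and counters in every steady state, and hence the finiteness of all their moments.
\end{abstract}

\section{Introduction}

A user who watches a video over a wireless link is sensitive to long gaps between deliveries, even when the average delivery rate is adequate. The Maximum Weight Scheduling (MWS) Algorithm of Tassiulas and Ephremides \cite{te92} is throughput-optimal, but it may leave a link with a short queue unserved for a long time.

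To control these gaps, Li, Li and Eryilmaz \cite{lle14} proposed the Regular Service Guarantee (RSG) Algorithm, whose link weights include the time-since-last-service (TSLS). Their main result is that this algorithm is throughput-optimal and that its mean TSLS obeys an explicit bound, which in some symmetric networks approaches twice a lower bound. The proof has three stages. Stability comes from a Lyapunov function that is quadratic in the queues and linear in the counters. All steady-state moments are then shown to be finite, using the square root of this function and a partition of the state space, with the details in a separate report. Finally, those moments justify setting the drift of a third function to zero, as in \cite{es12}. The second stage is the difficult one. A counter can fall by an arbitrary amount in one slot, so Hajek's moment bound \cite{haj82} does not apply directly; see also \cite{lle16}.

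Since then, similar counters have been studied extensively under the name age of information. Kadota, Sinha and Modiano \cite{ksm19} proved a factor-two guarantee for a related drift-plus-penalty policy in single-hop networks with throughput constraints. Talak, Karaman and Modiano \cite{tkm18} treated general interference, with sources that always have a fresh packet. Wu and Li \cite{wl25} recently analyzed a learning version of the RSG Algorithm. They also work with the square root of a mixed Lyapunov function, together with a sample-path bound on each counter in terms of its queue. That bound uses the deterministic input of their virtual queues, and can fail for random arrivals.

In this work, we keep the counters out of the Lyapunov function. We regard the RSG Algorithm as the MWS Algorithm with an error in each decision, and bound the errors by counting. Propositions~\ref{prop:throughput}--\ref{prop:ub} below recover the propositions with the same numbers in \cite{lle14}, in the model of that paper (cf.\ Section~\ref{sec:model}). For arrival rates in the interior of the capacity region, the argument runs as follows:

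\noindent $\bullet$ We bound the total error over a finite horizon (cf.\ Lemma~\ref{lem:main}). Two choices of a rate vector in this one inequality give throughput optimality and the service regularity bound. Neither conclusion passes through the moment result.

\noindent $\bullet$ We observe that, with $L$ links, the error can be large in at most $L$ slots of any window (cf.\ Proposition~\ref{prop:moment}). Hence the norm of the queue vector, which has bounded increments, drifts downward over a window when it is large, whatever the counters are. This replaces the partition of the state space and gives exponential tails. It also shows that throughput optimality persists when the TSLS enters the weight through an arbitrary non-negative function.

\noindent $\bullet$ We obtain the lower bound on service regularity from the non-negativity of a variance (cf.\ Section~\ref{sec:lb}), without the second-moment assumption of \cite{lle14}.

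Several ingredients are borrowed. Comparison with a policy that sees only the channel, tolerance of additive errors, and reading two bounds from one inequality are standard in Lyapunov optimization \cite{nee10}, as is drift over several slots \cite{nmr05}. Our first counting fact is a finite-horizon form of the conservation law in \cite[Lemma~2]{lle14} and \cite[Lemma~1]{tkm18}, and amounts to telescoping the linear part of the Lyapunov function of \cite{lle14}. Lemma~\ref{lem:TQ} adapts \cite[Lemma~1]{wl25} to random arrivals, and the lower bound follows the usual route for age (cf.\ \cite[Lemma~3]{tkm18}). The step that we have not seen in earlier work is the count of exceptional slots in Proposition~\ref{prop:moment}. None of the results just cited is assumed in the proofs.

\section{System Model}
\label{sec:model}

The network has $L$ links and runs in slots $t=0,1,\dots$. Interference is described by a set $\mc{S}\subseteq\{0,1\}^L$ of feasible schedules. In slot $t$, link $l$ receives $A_l[t]\in\{0,\dots,A_{\max}\}$ packets and has channel rate $C_l[t]\in\{0,\dots,C_{\max}\}$. The pair $(\mb{A}[t],\mb{C}[t])$ has the same law in every slot and is independent of the history $\mc{F}_t$ up to the start of that slot. We put $\lambda_l\triangleq\bE[A_l[t]]$ and assume $\lambda_l>0$.

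After seeing $\mb{C}[t]$, the scheduler picks $\mb{S}[t]\in\mc{S}$, which gives link $l$ the rate $R_l[t]\triangleq C_l[t]S_l[t]$. The link is \emph{served} if $R_l[t]>0$ and \emph{idle} otherwise. Its queue-length and its TSLS counter are non-negative integers that obey
\begin{align}
Q_l[t+1]&=\max\{Q_l[t]+A_l[t]-R_l[t],0\},\label{eqn:Q}\\
T_l[t+1]&=\begin{cases}0&\text{if }R_l[t]>0,\\ T_l[t]+1&\text{if }R_l[t]=0.\end{cases}\label{eqn:T}
\end{align}
Unless we say otherwise, the initial state $(\mb{Q}[0],\mb{T}[0])$ is arbitrary and deterministic.

The \emph{capacity region} $\mc{R}$ consists of the vectors
\begin{align}
\mb{r}=\bE[\phi(\mb{C}[t])],\label{eqn:region}
\end{align}
where $\phi$ assigns to each channel state $\mb{c}$ a point in the convex hull of $\{(c_lS_l)_{l=1}^L:\mb{S}\in\mc{S}\}$. A policy is \emph{throughput-optimal} if $\limsup_{K}\frac1K\sum_{t<K}\bE[Q_l[t]]<\infty$ for all $l$ whenever $\bs{\lambda}$ belongs to the interior $\text{Int}(\mc{R})$.

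The system is in a \emph{steady state} if it is started at random in such a way that the joint law of $(\mb{Q}[t],\mb{T}[t],\mb{C}[t],\mb{S}[t])$ does not depend on $t$. We mark steady-state variables with a bar and put $p_l\triangleq\Pr\{\ol{R}_l>0\}$. In a slot where link $l$ is served, $T_l+1$ is the time since its previous service. Accordingly, the steady-state \emph{inter-service time} $\ol{I}_l$ has the law of $\ol{T}_l+1$ given $\ol{R}_l>0$. The following relation from \cite{lle14} explains why the mean TSLS measures regularity.

\begin{lemma}
\label{lem:TI}
In any steady state of any policy, $p_l>0$, $\bE[\ol{I}_l]=1/p_l$, and
\begin{align}
\bE[\ol{T}_l]=\frac12\left(\frac{\bE[\ol{I}_l^2]}{\bE[\ol{I}_l]}-1\right),
\end{align}
where the two sides may both be infinite.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:TI}.
\end{IEEEproof}

As in \cite{lle14}, the service regularity metric is $\sum_l\beta_l\lambda_l\bE[\ol{T}_l]$, for given link preferences $\beta_l\geq0$.

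\section{Algorithm Analysis for Regular Service}
\label{sec:alg}

We begin with the two steps of the classical MWS argument, and then apply them to the RSG Algorithm.

\subsection{The Classical MWS Argument}

Given weights $\alpha_l>0$, we write
\begin{gather*}
\ip{\mb{x}}{\mb{y}}\triangleq\sum_{l=1}^L\alpha_lx_ly_l,\qquad \|\mb{x}\|^2\triangleq\ip{\mb{x}}{\mb{x}},\\
b\triangleq\bE\big[\|\mb{A}[t]\|^2+\|\mb{C}[t]\|^2\big],
\end{gather*}
and let $\mb{1}$ be the all-ones vector. The first step is to square \eqref{eqn:Q}. Since $(A_l-R_l)^2\leq A_l^2+C_l^2$, every policy satisfies
\begin{align}
\|\mb{Q}[t+1]\|^2-\|\mb{Q}[t]\|^2\leq{}&2\ip{\mb{Q}[t]}{\mb{A}[t]-\mb{R}[t]}\nonumber\\
&+\|\mb{A}[t]\|^2+\|\mb{C}[t]\|^2.\label{eqn:square}
\end{align}

The second step is a comparison. Given $\mb{r}\in\mc{R}$, take $\phi$ as in \eqref{eqn:region} and set $\Rh[t]\triangleq\phi(\mb{C}[t])$. This vector has entries in $[0,C_{\max}]$, has mean $\mb{r}$, and is independent of $\mc{F}_t$. It is an average of rate vectors available in slot $t$. Thus, if $\mb{R}[t]$ maximizes a linear function over the available rate vectors, that function is at least as large at $\mb{R}[t]$ as at $\Rh[t]$. For the MWS Algorithm this reads $\ip{\mb{Q}[t]}{\Rh[t]-\mb{R}[t]}\leq0$.

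\subsection{The Regular Service Guarantee Policy}

\begin{definition}[RSG Algorithm \cite{lle14}]
Fix $\alpha_l>0$ and $\gamma\geq0$. The schedule used in slot $t$ is
\begin{align*}
\mb{S}[t]\in\argmax_{\mb{S}\in\mc{S}}\sum_{l=1}^L\big(\alpha_lQ_l[t]+\gamma\beta_lT_l[t]\big)C_l[t]S_l.
\end{align*}
\end{definition}

Ties are broken by any fixed, possibly randomized, rule based on $(\mb{Q}[t],\mb{T}[t],\mb{C}[t])$. Then $(\mb{Q}[t],\mb{T}[t])$ is a Markov chain, whose stationary distributions are the steady states.\footnote{We neither need nor claim that the steady state is unique or that the chain converges to it. Our bounds hold for every steady state, and so for any limit in distribution of the chain.} The comparison now has an error term:
\begin{align}
\ip{\mb{Q}[t]}{\Rh[t]-\mb{R}[t]}\leq\gamma\sum_{l=1}^L\beta_lT_l[t]\big(R_l[t]-\widehat{R}_l[t]\big).\label{eqn:cmp}
\end{align}
A counter contributes positively to this error only in a slot where it is erased. Both counting facts exploit this.

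Let $N_l[K]$ be the number of slots $t<K$ in which link $l$ is idle. During the first $K$ slots its counter gains $N_l[K]$ in total, loses $T_l[t]$ at each service, and stays non-negative. Therefore, on every sample path,
\begin{align}
\sum_{t<K}T_l[t]R_l[t]\leq C_{\max}\big(T_l[0]+N_l[K]\big).\label{eqn:count}
\end{align}

\begin{lemma}
\label{lem:main}
Under the RSG Algorithm, for all $\mb{r}\in\mc{R}$ and $K\geq1$,
\begin{align}
&\sum_{t<K}\sum_{l=1}^L\bE\big[\alpha_l(r_l-\lambda_l)Q_l[t]+\gamma\beta_lr_lT_l[t]\big]\nonumber\\
&\qquad\leq\frac{Kb}{2}+\gamma C_{\max}\sum_{l=1}^L\beta_l\bE\big[N_l[K]\big]+c_0,\label{eqn:main}
\end{align}
where $c_0\triangleq\frac12\|\mb{Q}[0]\|^2+\gamma C_{\max}\sum_l\beta_lT_l[0]$.
\end{lemma}
\begin{IEEEproof}
Rearrange \eqref{eqn:cmp} as
\begin{align*}
&\ip{\mb{Q}[t]}{\Rh[t]-\mb{A}[t]}+\gamma\sum_l\beta_lT_l[t]\widehat{R}_l[t]\\
&\qquad\leq\ip{\mb{Q}[t]}{\mb{R}[t]-\mb{A}[t]}+\gamma\sum_l\beta_lT_l[t]R_l[t],
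\end{align*}
sum over $t<K$, and take expectations. Since $\Rh[t]$ and $\mb{A}[t]$ are independent of $\mc{F}_t$, the left side becomes that of \eqref{eqn:main}. On the right, the first term contributes at most $\frac12(Kb+\|\mb{Q}[0]\|^2)$, by telescoping \eqref{eqn:square}. The second term is bounded by \eqref{eqn:count}.
\end{IEEEproof}

\begin{proposition}
\label{prop:throughput}
The RSG Algorithm is throughput-optimal for all $\alpha_l>0$ and $\gamma\geq0$. If $\epsilon>0$ and $\bs{\lambda}+\epsilon\mb{1}\in\mc{R}$, then
\begin{align*}
\limsup_{K\to\infty}\frac1K\sum_{t<K}\sum_{l=1}^L\alpha_l\bE[Q_l[t]]\leq\frac{b+2\gamma C_{\max}\sum_l\beta_l}{2\epsilon}.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Take $\mb{r}=\bs{\lambda}+\epsilon\mb{1}$ in \eqref{eqn:main}, drop the counters on the left, use $N_l[K]\leq K$, and divide by $K\epsilon$. Such an $\epsilon$ exists for each $\bs{\lambda}\in\text{Int}(\mc{R})$.
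\end{IEEEproof}

The bound in \cite{lle14} has $4\gamma$ where this one has $2\gamma$. The next lemma transfers estimates from queues to counters, including the counters with $\gamma\beta_l=0$, which the scheduler ignores.

\begin{lemma}
\label{lem:TQ}
Under any policy, for integers $t\geq n\geq1$,
\begin{align*}
\Pr\{T_l[t]\geq n\}\leq\Pr\{Q_l[t]\geq\lambda_ln/2\}+e^{-n\lambda_l^2/(2A_{\max}^2)}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
If $T_l[t]\geq n$, all arrivals of the last $n$ slots are still in queue $l$. Hoeffding's inequality \cite{hoe63} says that a sum of $n$ independent variables in $[0,a]$ falls short of its mean by $x>0$ or more with probability at most $e^{-2x^2/(na^2)}$. Apply it to these arrivals with $x=\lambda_ln/2$.
\end{IEEEproof}

In particular, a steady state exists when $\bs{\lambda}\in\text{Int}(\mc{R})$. Indeed, let $\nu_K$ be the average of the laws of $(\mb{Q}[t],\mb{T}[t])$ over $t<K$. Proposition~\ref{prop:throughput}, Markov's inequality and Lemma~\ref{lem:TQ} show that $(\nu_K)$ is tight. As the state space is countable, a subsequence converges in $\ell_1$ to a probability law. One step of the chain moves $\nu_K$ by at most $2/K$ in $\ell_1$, so that law is stationary.

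We turn to the moments. The service regularity analysis in Section~\ref{sec:regular} does not depend on the next result.

\begin{proposition}
\label{prop:moment}
Let $\bs{\lambda}\in\text{Int}(\mc{R})$, $\alpha_l>0$ and $\gamma\geq0$. There are constants $M,\theta>0$ such that every steady state of the RSG Algorithm satisfies
\begin{align*}
\Pr\big\{\max\{\ol{Q}_l,\ol{T}_l\}\geq n\big\}\leq Me^{-\theta n}
\end{align*}
for all $l$ and $n\geq1$. Hence $\ol{Q}_l$ and $\ol{T}_l$ have finite moments of all orders.
\end{proposition}
\begin{IEEEproof}
Choose $\epsilon>0$ with $\mb{r}=\bs{\lambda}+\epsilon\mb{1}\in\mc{R}$, and an integer $K$ with $K\epsilon\geq LC_{\max}+1$. Consider a window $W=\{s,\dots,s+K-1\}$ and put $\mb{q}=\mb{Q}[s]$. We write $O(1)$ for a quantity bounded in terms of $K$ and the system parameters, uniformly in $s$ and in the state. For example, $Q_l[t]=q_l+O(1)$ for $t\in W$.

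Call a slot of $W$ \emph{exceptional} if some link is served in it for the first time within $W$. There are at most $L$ such slots, and in them we use the trivial bound $\ip{\mb{q}}{\Rh[t]-\mb{R}[t]}\leq C_{\max}\ip{\mb{q}}{\mb{1}}$. In any other slot, each served link has $T_l[t]<K$, so the right side of \eqref{eqn:cmp} is at most $\gamma KC_{\max}\sum_l\beta_l=O(1)$. Thus, on every sample path,
\begin{align}
\sum_{t\in W}\ip{\mb{q}}{\Rh[t]-\mb{R}[t]}\leq LC_{\max}\ip{\mb{q}}{\mb{1}}+O(1).\label{eqn:window}
\end{align}
Sum \eqref{eqn:square} over $W$, and use \eqref{eqn:window} together with $\bE[\mb{A}[t]-\Rh[t]\mid\mc{F}_s]=-\epsilon\mb{1}$. This gives
\begin{align}
&\bE\big[\|\mb{Q}[s+K]\|^2\bigm|\mc{F}_s\big]-\|\mb{q}\|^2\nonumber\\
&\qquad\leq-2(K\epsilon-LC_{\max})\ip{\mb{q}}{\mb{1}}+O(1)\nonumber\\
&\qquad\leq-2\ip{\mb{q}}{\mb{1}}+O(1).\label{eqn:drift}
\end{align}
No counter appears in \eqref{eqn:drift}, and $\|\mb{Q}[t]\|$ has bounded increments. The usual exponential estimate, written out in Appendix~\ref{app:exp}, therefore gives constants $\eta,M'>0$, independent of the initial state, with
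\begin{align}
\limsup_{t\to\infty}\bE\big[e^{\eta\|\mb{Q}[t]\|}\big]\leq M'.\label{eqn:exp}
\end{align}
By Markov's inequality and Lemma~\ref{lem:TQ}, there are $M,\theta>0$ such that, from every initial state,
\begin{align*}
\limsup_{t\to\infty}\Pr\big\{\max\{Q_l[t],T_l[t]\}\geq n\big\}\leq Me^{-\theta n}.
\end{align*}
Average over a stationary initial state. Since probabilities are bounded by one, the reverse Fatou lemma completes the proof.
\end{IEEEproof}

The linear form of $\gamma\beta_lT_l$ played no role in this proof. If it is replaced in the weights by $g_l(T_l)$, for arbitrary functions $g_l:\{0,1,\dots\}\to[0,\infty)$, the error in a non-exceptional slot is at most $C_{\max}\sum_l\max_{k<K}g_l(k)$, which is again a constant. So \eqref{eqn:exp}, and with it throughput optimality and the conclusion of Proposition~\ref{prop:moment}, holds for all these policies.

\section{Service Regularity Performance Analysis}
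\label{sec:regular}

We now bound the service regularity metric from below for a general policy, and from above for the RSG Algorithm. To exclude the case in which the metric is identically zero, we assume that some $\beta_l$ is positive.

\subsection{Lower Bound Analysis}
\label{sec:lb}

\begin{proposition}
\label{prop:lb}
Let $v_l\triangleq\beta_l\lambda_l$. In any steady state of any policy,
\begin{align*}
\sum_{l=1}^Lv_l\bE[\ol{T}_l]\geq\frac12\left(\frac{\sum_lv_l}{\max_{\mb{S}\in\mc{S}}\sum_lv_lS_l}-1\right)\sum_{l=1}^Lv_l.
\end{align*}
\end{proposition}
\begin{IEEEproof}
Since $\bE[\ol{I}_l^2]\geq(\bE[\ol{I}_l])^2$, Lemma~\ref{lem:TI} gives $\bE[\ol{T}_l]\geq\frac12(1/p_l-1)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_l\frac{v_l}{p_l}\geq\frac{(\sum_lv_l)^2}{\sum_lv_lp_l}.
\end{align*}
Finally, $\sum_lv_lp_l\leq\bE[\sum_lv_l\ol{S}_l]\leq\max_{\mb{S}\in\mc{S}}\sum_lv_lS_l$.
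\end{IEEEproof}

\subsection{Upper Bound Analysis}
\label{sec:ub}

For Proposition~\ref{prop:throughput} we dropped the counters from the left side of \eqref{eqn:main}. Dropping the queues instead gives the service regularity guarantee.

\begin{proposition}
\label{prop:ub}
Let $\gamma>0$, and let $\epsilon>0$ satisfy $(1+\epsilon)\bs{\lambda}\in\mc{R}$. In every steady state of the RSG Algorithm,
\begin{align}
\sum_{l=1}^L\beta_l\lambda_l\bE[\ol{T}_l]\leq\frac{C_{\max}}{1+\epsilon}\sum_{l=1}^L\beta_l(1-p_l)+\frac{b}{2\gamma(1+\epsilon)}.\label{eqn:ub}
\end{align}
\end{proposition}
\begin{IEEEproof}
Put $f(\mb{T})\triangleq\sum_l\beta_l\lambda_lT_l$, and let $U$ be the right side of \eqref{eqn:ub}. Start the chain in the steady state, so that $\bE[N_l[K]]=K(1-p_l)$. Let $E$ be the event that the initial state lies in a given finite set $F$. Apply \eqref{eqn:main} with $\mb{r}=(1+\epsilon)\bs{\lambda}$ from each state of $F$, drop the queues on the left, and sum with the stationary probabilities as weights. We obtain
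\begin{align*}
\frac1K\sum_{t<K}\bE\big[f(\mb{T}[t]);E\big]\leq U+\frac{\max_Fc_0}{K\gamma(1+\epsilon)}.
\end{align*}
For any $m>0$, stationarity shows that each expectation on the left is at least $\bE[\min\{f(\ol{\mb{T}}),m\}]-m\Pr\{E^c\}$. Let $K\to\infty$, then let $F$ increase to the whole state space, and then let $m\to\infty$.
\end{IEEEproof}

Since $\sum_l\beta_lp_l$ is the mean total preference of the served links, \eqref{eqn:ub} is exactly the bound of \cite[Proposition~4]{lle14}.

To recover the factor two, suppose that $L\geq2$, that the feasible schedules are those with at most one link, and that $C_l[t]=1$, $\beta_l=\beta>0$ and $\lambda_l=1/(L(1+\epsilon))$ for all $l$. In a steady state at most one counter is zero. For $\gamma>0$ the RSG Algorithm therefore serves one link in every slot, and $\sum_lp_l=1$. Propositions~\ref{prop:lb} and~\ref{prop:ub} become
\begin{align*}
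\frac{L(L-1)}{2}\leq\sum_{l=1}^L\bE[\ol{T}_l]\leq L(L-1)+\frac{Lb}{2\gamma\beta},
\end{align*}
and the ratio of the two bounds tends to $2$ as $\gamma\to\infty$.

\section{Conclusion}

We reproved the throughput, moment and service regularity guarantees of \cite{lle14}, for bounded i.i.d.\ arrivals and channels, by treating the RSG Algorithm as an approximate MWS Algorithm. A counter can cause a loss of queue weight only in a slot where it is reset. Consequently, the total loss grows at most linearly with time, and a window contains at most one large loss per link. The first fact gives the bounds on the mean queue-length and the mean TSLS, and the second gives exponential tails. The norm of the queue vector is the only Lyapunov function needed.

\appendices

\section{Proof of Lemma \ref{lem:TI}}
\label{app:TI}

We omit the index $l$. By \eqref{eqn:T} and stationarity, for $j\geq0$,
\begin{align*}
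\Pr\{\ol{T}=j\}-\Pr\{\ol{T}=j+1\}=\Pr\{\ol{T}=j,\ \ol{R}>0\}.
\end{align*}
Summing over $j\geq k$ gives $\Pr\{\ol{T}=k\}=\Pr\{\ol{T}\geq k,\ \ol{R}>0\}$. The left side is positive for some $k$, so $p>0$, and
\begin{align*}
\Pr\{\ol{T}=k\}=p\Pr\{\ol{I}>k\},\qquad k\geq0.
\end{align*}
Summing over $k$ yields $1=p\,\bE[\ol{I}]$. Multiplying by $k$ before summing yields $\bE[\ol{T}]=p\,\bE[\ol{I}(\ol{I}-1)/2]$. These two identities prove the lemma.

\section{Proof of Inequality \eqref{eqn:exp}}
\label{app:exp}

This is Hajek's argument \cite{haj82} for bounded increments. Put $D\triangleq\|\mb{Q}[s+K]\|-\|\mb{q}\|$ and $\delta\triangleq\frac12\min_l\sqrt{\alpha_l}$. As arrivals and rates are bounded, $|D|\leq d$ for a constant $d$, which we take to be at least $\delta$. We also have
\begin{align*}
2\|\mb{q}\|D\leq\|\mb{Q}[s+K]\|^2-\|\mb{q}\|^2,\qquad \ip{\mb{q}}{\mb{1}}\geq2\delta\|\mb{q}\|.
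\end{align*}
So \eqref{eqn:drift} gives a constant $q_0>0$ such that $\bE[D\mid\mc{F}_s]\leq-\delta$ when $\|\mb{q}\|\geq q_0$. Take $\eta\triangleq\delta/(2d^2)$, so that $|\eta D|\leq1/2$. On the event $\|\mb{q}\|\geq q_0$, the inequality $e^x\leq1+x+x^2$, valid for $|x|\leq1$, gives
\begin{align*}
\bE[e^{\eta D}\mid\mc{F}_s]\leq1-\eta\delta+\eta^2d^2=1-\frac{\eta\delta}{2}\triangleq\rho\in(0,1).
\end{align*}
On the complementary event, $\|\mb{Q}[s+K]\|\leq q_0+d$. Hence, for every $s\geq0$,
\begin{align*}
\bE\big[e^{\eta\|\mb{Q}[s+K]\|}\big]\leq\rho\,\bE\big[e^{\eta\|\mb{Q}[s]\|}\big]+e^{\eta(q_0+d)}.
\end{align*}
These expectations are finite, because the initial state is deterministic. Iterating along each residue class modulo $K$ proves \eqref{eqn:exp} with $M'=e^{\eta(q_0+d)}/(1-\rho)$.

\begin{thebibliography}{11}

\bibitem{es12}
A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, pp.~311--359, 2012.

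\bibitem{haj82}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Advances in Applied Probability}, vol.~14, no.~3, pp.~502--525, 1982.

\bibitem{hoe63}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{Journal of the American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{ksm19}
I.~Kadota, A.~Sinha, and E.~Modiano, ``Scheduling algorithms for optimizing age of information in wireless networks with throughput constraints,'' \emph{IEEE/ACM Transactions on Networking}, vol.~27, no.~4, 2019.

\bibitem{lle14}
B.~Li, R.~Li, and A.~Eryilmaz, ``Throughput-optimal scheduling design with regular service guarantees in wireless networks,'' arXiv:1405.0625, 2014.

\bibitem{lle16}
B.~Li, R.~Li, and A.~Eryilmaz, ``Wireless scheduling design for optimizing both service regularity and mean delay in heavy-traffic regimes,'' \emph{IEEE/ACM Transactions on Networking}, vol.~24, no.~3, 2016.

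\bibitem{nee10}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{nmr05}
M.~J. Neely, E.~Modiano, and C.~E. Rohrs, ``Dynamic power allocation and routing for time-varying wireless networks,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~23, no.~1, pp.~89--103, 2005.

\bibitem{tkm18}
R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing age of information in wireless networks with perfect channel state information,'' arXiv:1803.06471, 2018.

\bibitem{te92}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~37, no.~12, pp.~1936--1948, 1992.

\bibitem{wl25}
X.~Wu and B.~Li, ``On the regularity and fairness of combinatorial multi-armed bandit,'' arXiv:2509.12457, 2025.

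\end{thebibliography}

\end{document}
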